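# A Sharp Regularity Condition for Critical Point Convergence under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mean $f_n$ of $n$ independent observations of a Morse function $f$ on a compact domain in $\mathbb R^D$, each corrupted by stationary Gaussian noise. If the noise is $C^2$ and $f$ has no boundary critical points, a theorem of Maullin-Sapey and Davenport shows that the numbers of maxima, minima and saddles of $f_n$ converge to those of $f$. We determine how far the $C^2$ hypothesis can be relaxed. Let $b_k^2$ be the contribution of the $k$th dyadic frequency band to the fourth spectral moment of the noise, and let $V_k=\sum_{j<k}b_j^2$. For isotropic noise, we show that the counts converge in probability whenever $\sum_k\big(b_k^2/(1+V_k)\big)^{3/2}<\infty$. Under a regularity assumption on the spectral density, this condition cannot be weakened: if it fails, then almost surely $f_n$ has no isolated critical point. In every dimension, Matérn noise of smoothness $\nu>1$ gives convergence exactly when $\nu\ge2$. Noise with spectral density of order $|\omega|^{-D-4}\exp(\log^\alpha|\omega|)$, $0<\alpha<1$, gives convergence exactly when $\alpha<1/3$.

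## 1 Introduction

In many imaging studies the data are $n$ noisy copies of a smooth signal $f$, and the peaks of the sample mean $f_n$ are reported as estimates of the peaks of $f$ (see [7, 8]). This is justified only if the noise eventually stops creating extra critical points. Maullin-Sapey and Davenport [14] gave general conditions for this. For a Morse limit with no boundary critical points, they showed that the numbers of maxima, minima and saddles converge if $f_n\to f$ in $C^2$ (their Theorem 5). They also showed that $C^1$ convergence suffices if the critical points of $f_n$ stay a fixed distance apart (their Theorem 3). The second hypothesis is hard to check, because it concerns the points that one is trying to count. Related results, such as those of [7, 8] and [3, Proposition 5.2], require at least two continuous derivatives.

Here we ask how rough the noise may be when no separation is assumed. For stationary Gaussian noise, the answer is governed by the series
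$$\sum_{k\ge0}\Big(\frac{b_k^2}{1+V_k}\Big)^{3/2}.$$
Theorem 1 shows that the counts converge in probability if the series is finite. Its only other requirement on the noise is a non-degeneracy condition that every isotropic field satisfies. Theorem 2 is the matching lower bound, for spectral densities that are roughly constant on each band and whose $b_k$ are roughly increasing, at a limited rate. If the series diverges, then for every $n$ each critical point of $f_n$ is a limit of other critical points, and each peak is a limit of other peaks. The threshold lies well below $C^2$: twice differentiable noise has bounded $V_k$, whereas the series still converges when $V_k$ grows like $\exp(k^{\alpha})$ with $\alpha<1/3$.

The usual tool, the Kac–Rice formula [3], does not detect this threshold. For fixed $n$, the expected number of critical points of the field truncated at frequency $2^k$ diverges as soon as $V_k\to\infty$. Expected counts of discrete peaks of one-dimensional Matérn processes are studied by Cheng and Ginos [6]. For gradients that are rougher by a power, large critical sets are to be expected from the classical theory of local times [11].

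We instead follow the Hessian at a point as finer bands are added. The following heuristic explains the series. The Hessian performs a random walk with steps of size $b_k$, and its determinant is a martingale. Observing the walk at a critical point weights it by this determinant, so its smallest singular value behaves like the modulus of a three-dimensional Brownian motion at time $V_k$. The critical point can split when that singular value falls to about $b_k$, which has probability of order $(b_k/\sqrt{V_k})^3$. The series is therefore a version of the Dvoretzky–Erdős test for the rate of escape of Brownian motion [10].

Several ingredients are borrowed. Treating difference quotients as a random walk is standard for Zygmund-type functions [2]. Stopping that walk at zero underlies the analysis of the level sets of the Takagi function by Buczolich [5] and Allaart [1], which is the earlier work closest to ours in method. The martingale property of the determinant expresses the fact that minors are null Lagrangians [4]. The three-part splitting in Lemma 6 is a familiar device for walks in cones (see [9]).

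Section 2 introduces the model and the Hessian walk. Section 3.1 proves convergence, Section 3.2 proves the lower bound, and Section 3.3 combines them and gives examples. Section 4 discusses limitations. Supporting lemmas are in Appendix A, and the standard theorems that we use are stated in Appendix B.

## 2 Notation

We write $B_r(x)$ for the closed ball of radius $r$ about $x$, and $B_r=B_r(0)$. For a symmetric $D\times D$ matrix $Z$, we write $\|Z\|$ for its operator norm and $\sigma(Z)$ for the smallest absolute value of an eigenvalue. The function $\sigma$ is 1-Lipschitz. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. Upper bounds on probabilities may be read as bounds on outer probabilities.

Let $S\subset\mathbb R^D$ be a compact $D$-dimensional $C^2$ manifold with boundary. The signal $f\in C^2(\mathbb R^D)$ is Morse on $S$ and has no critical point on $\partial S$. As in [14], $N_C,N_M,N_m,N_S$ count the critical points, strict local maxima, strict local minima and saddles in $S$. The homological index of an isolated critical point is the local degree of the gradient. A saddle is an isolated critical point of non-zero index that is neither a maximum nor a minimum.

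### 2.1 The Noise Model

Let $G$ be a centred stationary Gaussian field on $\mathbb R^D$ with $C^1$ paths and covariance $\int e^{\mathrm i\omega\cdot x}\mu(d\omega)$. The mean of $n$ independent copies of $f+G$ has the law of
$$f_n=f+n^{-1/2}G .$$
Define the bands $\mathcal A_0=\{|\omega|\le1\}$ and $\mathcal A_k=\{2^{k-1}<|\omega|\le2^k\}$ for $k\ge1$, and set
$$b_k^2=\int_{\mathcal A_k}|\omega|^4\mu(d\omega),\qquad V_k=\sum_{j<k}b_j^2,\qquad \Sigma_n=\sum_{k\ge0}\Big(\frac{b_k^2}{n+V_k}\Big)^{3/2}.$$

**Assumption 1 (Non-degeneracy).** There is $c_0>0$ such that $\int_{\mathcal A_k}(\omega^{T}Z\omega)^2\mu(d\omega)\ge c_0b_k^2\|Z\|^2$ for all $k$ and all symmetric $Z$.

This holds for every isotropic field, and for every spectral density comparable to a radial function. The lower bound needs a stronger condition, which implies Assumption 1.

**Assumption 2 (Regular Spectrum).** The measure $\mu$ has a positive density $\rho$, with $\rho\asymp2^{-k(D+4)}b_k^2$ on $\mathcal A_k$ uniformly in $k$. For some $\theta\in[0,1)$,
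$$c\le b_j/b_k\le C2^{\theta(j-k)}\qquad(j\ge k\ge0).$$

### 2.2 The Hessian Martingale

**Definition 1.** A *Hessian martingale* is a continuous centred Gaussian process $(M_v)$ of symmetric matrices, with $M_0=0$ and independent increments, such that
$$\operatorname{Var}\operatorname{tr}(ZM_v)=\int_0^v\!\!\int(e^TZe)^2\,\pi_w(de)\,dw .$$
Here the $\pi_w$ are probability measures on the unit sphere satisfying $\int(e^TZe)^2\pi_w(de)\ge c_0\|Z\|^2$ for all symmetric $Z$.

This class is preserved by time shifts, Brownian scaling and time reversal.

Write $G=\sum_kg_k$, where the $g_k$ are independent smooth stationary Gaussian fields with spectral measures $\mu|_{\mathcal A_k}$. Let $\beta_k$ be a matrix-valued Brownian bridge on $[0,1]$ whose underlying Brownian motion has, at time 1, the law of $\nabla^2g_k(0)$. The bridges are independent of each other and of the fields. For $v=V_k+tb_k^2$ with $t\in[0,1]$, put
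$$M_v(x)=\sum_{j<k}\nabla^2g_j(x)+t\,\nabla^2g_k(x)+\beta_k(t).$$
Under Assumption 1 this is a Hessian martingale for each fixed $x$. On $[V_k,V_{k+1}]$, the measure $\pi_w$ is the radial projection of $b_k^{-2}|\omega|^4\mu|_{\mathcal A_k}$.

For an exponent $\gamma\in(0,\frac12]$, fixed in each proof, we measure the size of band $k$ near $x$ by
$$Y_k(x)=\sup_{z\in\mathbb R^D}(1+2^k|z|)^{-\gamma}\sum_{m=1}^3 2^{(2-m)k}\|\nabla^mg_k(x+z)\|+\sup_t\|\beta_k(t)\|,$$
omitting the term $m=1$ when $k=0$. Note that $\|M_v(x)-M_{V_k}(x)\|\le Y_k(x)$ on $[V_k,V_{k+1}]$. By Lemma 4,
$$\|Y_k(x)\|_{L^p}\le C\sqrt p\;b_k\qquad(p\ge1).\tag{1}$$
In the settings of both theorems, (1) shows that $\sum_k\nabla g_k$ converges locally uniformly, almost surely.

## 3 Theory

### 3.1 Convergence Without Second Derivatives

**Theorem 1 (Convergence of Critical Points).** *Suppose that Assumption 1 holds and $\Sigma_1<\infty$. With probability tending to one, $f_n$ has exactly one critical point near each critical point of $f$ in $S$, of the same type (maximum, minimum or saddle) and homological index, and has no others in $S$. In particular, for each $N\in\{N_C,N_M,N_m,N_S\}$,*
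$$\mathbb P\big[N(f_n)\ne N(f)\big]\to0 .$$
*If $f$ is $C^3$, this probability is $O\big(\Sigma_n+\sqrt{\log n/n}\big)$.*

*Proof.* Put $\epsilon=n^{-1/2}$, $\gamma=1/2$ and $\kappa=1/20$. The terms of $\Sigma_1$ tend to zero, so $(1+V_{k+1})/(1+V_k)\to1$. Hence
$$\frac{n+V_j}{n+V_k}\le\frac{1+V_j}{1+V_k}\le C2^{(j-k)/4}\qquad(j\ge k).\tag{2}$$

Fix a critical point $p$ of $f$, with Hessian $A$, and fix $0<\eta\le\sigma(A)/2$. Let $P$ be the second-order Taylor polynomial of $f$ at $p$. Let $\chi$ be a smooth cutoff equal to 1 on $B_1$ and supported in $B_2$. For small $r\le1/2$, the function
$$\tilde f=P+\chi\big((\cdot-p)/r\big)(f-P)$$
agrees with $f$ on $B_r(p)$ and satisfies $\|\nabla^2\tilde f-A\|\le\kappa\eta$ everywhere. We study the zeros of $F=\nabla\tilde f+\epsilon\nabla G$. Constants below do not depend on $n$, $\eta$ or $r$.

**Step 1: Regular points.** Put $d(Z)=\sigma(Z)-\eta$, $H_k(x)=A+\epsilon M_{V_k}(x)$ and $d_k(x)=d(H_k(x))$. With spatial suprema taken over $B_{2^{-k}}(x)$, let
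$$\mathcal E_k(x)=\epsilon\Big(\sup\|\nabla^2g_k\|+2^{-k}\sup\|\nabla^3g_k\|+2^{k+1}\sum_{j>k}\sup|\nabla g_j|+\sup_t\|\beta_k(t)\|\Big).$$
Call $x$ *regular at scale $k$* if $\mathcal E_k(x)<\kappa d_k(x)$.

Suppose that $x$ is regular at all scales below $k$, and let $|y-x|\le2^{-k}$. Then $d_{j+1}(x)\ge(1-\kappa)d_j(x)>0$ for $j<k$. Therefore, for $j\le k$,
$$\|H_j(y)-H_j(x)\|\le\sum_{i<j}2^{i-k}\kappa d_i(x)\le2\kappa d_j(x).\tag{3}$$
Integrating along the segment from $x$ to $y$, and bounding the bands $j\ge k$ by $\mathcal E_k(x)$, we obtain
$$|F(y)-F(x)-H_k(x)(y-x)|\le2^{-k}\big(\kappa\eta+2\kappa d_k(x)+\mathcal E_k(x)\big).\tag{4}$$

**Step 2: A zero that is regular at all scales is isolated and has the correct type.** Let $x$ be such a zero. Each step $H_{k+1}(x)-H_k(x)$ has norm less than $\sigma(H_k(x))$, so every $H_k(x)$ has the signature of $A$. The right side of (4) is at most $3\kappa2^{-k}\sigma(H_k(x))$. Taking $2^{-k-1}\le|y-x|\le2^{-k}$ for each $k$ shows that $x$ is the only zero of $F$ in $B_1(x)$. The straight-line homotopy to $H_k(x)(y-x)$ shows that its index is $\operatorname{sign}\det A$.

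For $2^{-k-1}\le|h|\le2^{-k}$, integrating (4) shows that the increment of $\tilde f+\epsilon G$ from $x$ to $x+h$ differs from $\frac12h^TH_k(x)h$ by at most $6\kappa\,\sigma(H_k(x))|h|^2$. Since $6\kappa<1/2$, the point $x$ is a maximum, minimum or saddle according as $p$ is.

**Step 3: Other zeros are unlikely.** Choose an absolute constant $C$ so that
$$s_k(y):=C\epsilon\sum_{j\ge k}2^{-(j-k)/2}Y_j(y)\ \ge\ 22\,\mathcal E_k(x)\qquad\text{whenever }|x-y|\le2^{-k}.$$
Suppose that $F(x)=0$ and that $k$ is the first scale at which $x$ is not regular. Then $\kappa d_k(x)\le\mathcal E_k(x)$, and every $y\in B_{2^{-k}}(x)$ has the following properties.

- (a) $d(A+\epsilon M_v(y))>0$ for all $v\le V_k$. Indeed, on $[V_j,V_{j+1}]$ with $j<k$, this matrix is within $3\kappa d_j(x)$ of $H_j(x)$, by (3) and regularity.
- (b) $d_k(y)\le s_k(y)$, by (3).
- (c) $F(y)\in Q_k(y):=2^{-k}\big(H_k(y)B_1+(\eta+s_k(y))B_1\big)$, by (3) and (4).

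Let $\Omega_k(y)$ be the event that (a) and (b) hold. On this event,
$$\operatorname{vol}Q_k\le C2^{-kD}(\eta+s_k)(\|H_k\|+s_k)^{D-1}.$$
Let $\Delta$ be the probability that some zero of $F$ fails to be regular at some scale. By Markov's inequality,
$$\Delta\le C\sum_k2^{kD}\int_{\mathbb R^D}\mathbb P\big[\Omega_k(y),\ \nabla\tilde f(y)\in Q_k(y)-\epsilon\nabla G(y)\big]\,dy .$$
By stationarity we may replace $y$ by $0$ everywhere except in $\nabla\tilde f(y)$. Since $|\nabla\tilde f(y)-\nabla\tilde f(y')|\ge\frac12\sigma(A)|y-y'|$, taking preimages under $\nabla\tilde f$ increases volume by at most a constant factor. Fubini's theorem gives
$$\Delta\le C\sum_k\mathbb E\big[(\eta+s_k)(\|H_k\|+s_k)^{D-1};\ \Omega_k\big],$$
with all quantities evaluated at the origin.

The variable $s_k$ is independent of $(M_v)_{v\le V_k}$. By (1), each of its $L^m$ norms is at most $C_ma_k$, where $a_k=\epsilon\sum_{j\ge k}2^{-(j-k)/2}b_j$. We condition on $s_k$ and apply Lemma 6 to the Hessian martingale $\epsilon M_{nv}$ at time $v_k=V_k/n$. This yields
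$$\Delta\le C\sum_k\frac{(\eta+a_k)a_k^2}{(1+v_k)^{3/2}}\Big(1+\frac{a_k}{\sqrt{1+v_k}}\Big)^{D-1}.\tag{5}$$
By (2), for $t\in\{1/2,3/4\}$,
$$a_k(1+v_k)^{-t}\le C\sum_{j\ge k}2^{-(j-k)/4}\,\epsilon b_j(1+v_j)^{-t}.$$
Young's convolution inequality and (2) now give
$$\sum_k\frac{a_k^3}{(1+v_k)^{3/2}}\le C\Sigma_n,\qquad\sum_k\frac{a_k^2}{(1+v_k)^{3/2}}\le C\sum_k\frac{v_{k+1}-v_k}{(1+v_{k+1})^{3/2}}\le C .$$
As $\Sigma_n\le\Sigma_1$, the first bound also shows that the last factor in (5) is bounded. Thus
$$\Delta\le C(\eta+\Sigma_n).\tag{6}$$

**Step 4: Conclusion.** Use the same $\eta$ and $r$ for the finitely many critical points $p$, with the balls $B_r(p)$ disjoint and contained in $S$. Let $m_r>0$ be the minimum of $|\nabla f|$ on $S$ outside the interiors of these balls. If $\epsilon\sup_S|\nabla G|<m_r$, then $f_n$ has no critical point in $S$ outside the balls. It has at least one in each ball, by invariance of degree. By Step 2 and (6), the conclusion of the theorem fails with probability at most
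$$C(\eta+\Sigma_n)+\mathbb P\big[\sup\nolimits_S|\nabla G|\ge m_r\sqrt n\big].$$
Dominated convergence gives $\Sigma_n\to0$. Letting $n\to\infty$ and then $\eta\to0$ proves the first claim.

If $f$ is $C^3$, we may take $\eta=Cr$, and we have $m_r\ge cr$. The variable $\sup_S|\nabla G|$ has Gaussian tails by (B1). Taking $r$ to be a large multiple of $\sqrt{\log n/n}$ gives the stated rate. ∎

### 3.2 The Lower Bound: Loss of Isolated Critical Points

Throughout this subsection, Assumption 2 holds, $\Sigma_1=\infty$ and $n$ is fixed. We multiply $f_n$ by $\sqrt n$ and split off from $G$ an independent smooth field $g_*$ with spectral density $\frac12\rho\mathbf 1_{\mathcal A_0}$. The remainder satisfies the same hypotheses, and we continue to call it $G$. We are thus studying
$$\phi=u+G,\qquad u=\sqrt n\,f+g_* .$$
The field $u$ is $C^2$ and independent of $G$, and $\nabla u(y)$ has a density bounded uniformly in $y$.

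Put $\gamma=(1-\theta)/2$ and
$$H_k=M_{V_k},\qquad T_k=\sum_{j\ge k}g_j,\qquad\phi_k=\phi-T_k,\qquad\ell_k=\max_{j\le k}b_j\asymp b_k .$$
Let $\mathcal F_k$ be generated by $u$ and $(g_j,\beta_j)_{j<k}$. Let $\ell(v)$ be the piecewise linear function with $\ell(V_k)=\ell_k$.

**Definition 2.** A point $x$ is *$L$-flat at scale $k$* if $\sigma(H_k(x))\le L\ell_k$ and
$$\|\nabla^2\phi_k(z)-H_k(x)\|+2^k|\nabla T_k(z)|\le L\ell_k\qquad\text{for all }z\in B_{2^{-k}}(x).$$

We shall show that every critical point is flat at infinitely many scales, and that each such scale gives a fixed chance of splitting. We begin with the walk at a single point.

Call the scale $k$ a *visit* at $y$ if $\sigma(M_v(y))\le\ell(v)$ for some $v\in[V_k,V_{k+1}]$. When no point is named, we mean the origin. Let $\mathcal V_{a,k}$ be the event that no scale in $[a,k)$ is a visit, and put
$$W_k=|\det(H_k+\mathrm i\ell_kI)|,\qquad q_k=\Big(\frac{\ell_k}{\ell_k+\sigma(H_k)}\Big)^4 .$$

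**Lemma 1 (Avoiding the Singular Matrices).** *There is a constant $C_1$ such that, for every $a\ge0$:*

1. *$\mathbb E[W_k;\mathcal V_{a,k}\mid\mathcal F_a]\le C_1W_a$ for all $k\ge a$;*
2. *$\sum_{k\ge a}\mathbb E[W_kq_k;\mathcal V_{a,k}\mid\mathcal F_a]\le C_1W_a$;*
3. *$\mathbb E[W_k;\mathcal V_{a,k}\mid\mathcal F_a]\to0$ as $k\to\infty$.*

*Proof.* Condition on $\mathcal F_a$, and let $\tau$ be the first $v\ge V_a$ with $\sigma(M_v)\le\ell(v)$. For $k>a$ we have $\mathcal V_{a,k}=\{\tau>V_k\}$, so we may assume $\tau>V_a$. By Lemma 5, $|\det M_{v\wedge\tau}|$ is a martingale. Up to time $\tau$, the process $W(v)=|\det(M_v+\mathrm i\ell(v)I)|$ is at most $2^{D/2}|\det M_v|$. Hence
$$\mathbb E\,W(v\wedge\tau)\le2^{D/2}W_a ,\tag{7}$$
which proves part 1.

For part 2, consider the non-vanishing complex martingale $\zeta_v=\det(M_v+\mathrm i\ell_kI)$ on $[V_k,V_{k+1}]$. We have $d\zeta/\zeta=\operatorname{tr}\big((M+\mathrm i\ell_kI)^{-1}dM\big)$, and the imaginary part of this inverse matrix has norm $\ell_k/(\sigma(M)^2+\ell_k^2)$. By Itô's formula, $|\zeta|$ has drift
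$$\frac{|\zeta|}2\,d\Big\langle\operatorname{Im}\int\frac{d\zeta}\zeta\Big\rangle\ \ge\ \frac{c_0|\zeta|}2\,\frac{\ell_k^2}{(\sigma(M)^2+\ell_k^2)^2}\,dv .$$
The interval has length $b_k^2\asymp\ell_k^2$. With probability at least $1/2$, the path stays within $C\ell_k$ of $H_k$ throughout it. On that event $|\zeta|\asymp W_k$ and $\sigma(M)+\ell_k\asymp\sigma(H_k)+\ell_k$. Since $\ell_{k+1}\ge\ell_k$, it follows that
$$\mathbb E[W_{k+1}\mid\mathcal F_k]\ge W_k(1+cq_k).$$
Let $k^*$ be the first integer with $V_{k^*}\ge\tau$. Summing this inequality gives
$$c\sum_{a\le k<K}\mathbb E[W_kq_k;\tau>V_k]\le\mathbb E\,W_{k^*\wedge K}\le C\,\mathbb E\,W(\tau\wedge V_K).$$
The last step holds because $\ell_{k^*}\le C\ell(\tau)$ and, given the path up to $\tau$, the remaining increment is Gaussian of size $O(\ell(\tau))$. Part 2 now follows from (7).

For part 3, put $m(v)=\mathbb E[|\det M_v|;\tau>v]$, which decreases to a limit $m_\infty$. It suffices to show that $m_\infty=0$. By Lemma 5 the adjugate of $M_v$ is a martingale, so its norm $X_v$ is a submartingale. Up to time $\tau$ we have $X_v=|\det M_v|/\sigma(M_v)\le|\det M_v|/\ell(v)$. Optional sampling gives, for every $T>V_a$,
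$$\int_{V_a}^T\mathbb E[X_v;\tau>v]\,d\ell(v)\le\mathbb E\big[\ell(\tau\wedge T)X_{\tau\wedge T}\big]\le|\det H_a|.$$
For $v\ge v_0:=V_a+1$, the Cauchy–Schwarz inequality and Lemma 5 give
$$m_\infty^2\le\mathbb E[X_v;\tau>v]\;\mathbb E[\|M_v\|^{D+1};\tau>v]\le C'\sqrt v\;\mathbb E[X_v;\tau>v],$$
where $C'$ depends on $a$ and $H_a$. If $m_\infty>0$, we conclude that $\int_{v_0}^\infty v^{-1/2}d\ell(v)<\infty$. By Fubini's theorem, this integral equals
$$\tfrac12\int_{v_0}^\infty\big(\ell(w)-\ell(v_0)\big)w^{-3/2}\,dw .$$
The integral of $\ell(w)w^{-3/2}$ over $[V_k,V_{k+1}]$ is at least $b_k^3V_{k+1}^{-3/2}$, and $V_{k+1}\le C(1+V_k)$. This contradicts $\Sigma_1=\infty$. ∎

A visit need not produce a flat point, because the bands at nearby scales may be unusually large. The next proof shows that such exceptions are too rare to matter.

**Lemma 2 (Every Critical Point is Often Flat).** *Almost surely, each critical point of $\phi$ is, for some integer $L$, $L$-flat at infinitely many scales.*

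*Proof.* **Step 1: Reduction to one point.** Put $\xi_j=Y_j/\ell_j$ and $\mathcal N_k=1+\sum_j2^{-\gamma|j-k|}\xi_j$. For $k\ge1$ and $|z-y|\le2^{1-k}$, the definition of $Y_j$ and Assumption 2 give
$$\|H_k(z)-H_k(y)\|+2^k|\nabla T_k(z)|\le C\ell_k\,\mathcal N_k(y).\tag{8}$$
Given $\Lambda\ge1$, call the scale $k$ *quiet* at $y$ if $\xi_j(y)\le\Lambda+|j-k|$ for all $j$. In that case $\mathcal N_k(y)\le C\Lambda$. Fix $k_0\ge1$, and let $\mathcal G_K(y)$ be the event that no scale in $[k_0,K)$ is a quiet visit at $y$. We will choose $\Lambda$, independently of $k_0$, so that
$$\mathbb E[W_K\mathcal N_K^D;\mathcal G_K]\to0\qquad(K\to\infty).\tag{9}$$

To see that this suffices, fix a ball $U$ and an integer $R$. Work on the event that $\|\nabla^2u\|\le R$ within distance 2 of $U$. By (8) and $\ell_k\ge\ell_0$, there is $L=L(R,\Lambda)$ such that a quiet visit $k\ge1$ at $y$ makes every $x\in B_{2^{-k}}(y)$ $L$-flat at scale $k$.

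Suppose that a critical point $x\in U$ is not $L$-flat at any scale $k\ge k_0$. Then, for $K>k_0$, every $y\in B_{2^{-K}}(x)$ satisfies $\mathcal G_K(y)$. By (8), it also satisfies
$$\nabla\phi(y)\in2^{-K}\big(H_K(y)B_1+C_R\ell_K\mathcal N_K(y)B_1\big).$$
This set has volume at most $C_R2^{-KD}W_K\mathcal N_K^D$, evaluated at $y$. The set, the event $\mathcal G_K(y)$ and $\nabla G(y)$ are jointly independent of $\nabla u(y)$, which has a bounded density. Integrating over $y$ and using Markov's inequality, we find that such an $x$ exists with probability at most $C_{R,U}\,\mathbb E[W_K\mathcal N_K^D;\mathcal G_K]$. By (9) this probability is zero. A countable union over $U$, $R$ and $k_0$ then proves the lemma.

**Step 2: Noisy intervals.** Call a finite non-empty interval $J$ of non-negative integers *noisy* if
$$\sum_{j\in J}\xi_j\mathbf 1\{\xi_j>\Lambda\}\ge|J|/3 .$$
The $\xi_j$ are independent, and uniformly sub-Gaussian by (1). Given $t>0$, we therefore have $\mathbb E\exp(t\xi_j\mathbf 1\{\xi_j>\Lambda\})\le2$ for large $\Lambda$. Then $J$ is noisy with probability at most $(2e^{-t/3})^{|J|}$.

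Put $\Pi_J=\prod_{j\in J}C_2(1+\xi_j)$. If $C_2$ is large, then Weyl's inequality and $\ell_{j+1}\le C\ell_j$ give, for $J=[k,a)$,
$$W_j\le\Pi_J^DW_k\quad(k\le j\le a),\qquad\text{and}\qquad 1\le q_k\Pi_J^4\quad\text{if }J\text{ contains a visit}.\tag{10}$$
The second bound holds because a visit forces $\sigma(H_k)\le\ell_a+\sum_{j\in J}Y_j$. Set $\delta=\min(1/2,1/(4C_1))$. By the Cauchy–Schwarz inequality, we can fix $\Lambda$ so that
$$\mathbb E[\Pi_J^{2D+4};J\text{ noisy}]\le\delta^{|J|}\qquad\text{for all }J.\tag{11}$$

The scales that are not quiet form the union of the intervals $I_j=\{k\ge0:|k-j|<\xi_j-\Lambda\}$. A non-empty $I_j$ contains $j$ and has at most $3\xi_j$ elements. Hence every finite maximal run of non-quiet scales is noisy.

Almost surely there is no infinite run. Indeed, $\xi_j=o(j)$, so only finitely many $I_j$ meet any bounded set. An infinite run would therefore give arbitrarily long noisy intervals with a common left endpoint, which has probability zero by (11).

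**Step 3: A renewal inequality.** Let $E_k\in\mathcal F_k$ be the event that the visits in $[k_0,k)$ can be covered by disjoint noisy intervals contained in $[0,k)$. It is the sure event for $k\le k_0$. Put $U_k=\mathbb E[W_k;E_k]$. We claim that $U_k\to0$.

Let $E'_{k_0}$ be the sure event. For $a>k_0$, let
$$E_a'=\bigcup_{k<a}E_k\cap\{[k,a)\text{ is noisy and contains a visit}\}.$$
Put $U_a'=\mathbb E[W_a;E_a']$. By considering the interval that covers the last visit, we see that
$$E_k\subset\bigcup_{a=k_0}^kE_a'\cap\mathcal V_{a,k}\qquad(k\ge k_0).\tag{12}$$
We apply (10) and (11), followed by (12) and part 2 of Lemma 1:
$$\sum_{k_0<a\le K}U_a'\le2\delta\sum_{k<K}\mathbb E[W_kq_k;E_k]\le2\delta\sum_{k<k_0}\mathbb EW_k+2\delta C_1\sum_{k_0\le a\le K}U_a'.$$
Since $2\delta C_1\le1/2$, it follows that $\sum_aU_a'<\infty$. By (12),
$$U_k\le\sum_{a=k_0}^k\mathbb E\big[\mathbf 1_{E_a'}\,\mathbb E[W_k;\mathcal V_{a,k}\mid\mathcal F_a]\big].$$
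Parts 1 and 3 of Lemma 1, with dominated convergence, now give $U_k\to0$.

**Step 4: Proof of (9).** Suppose that $\mathcal G_K$ holds. If $K$ is quiet, then $E_K$ holds and $\mathcal N_K\le C\Lambda$. Otherwise $K$ lies in a maximal non-quiet run $J=[k,a)$, which is noisy, and $E_k$ holds. In this case $\xi_j\le\Lambda+|j-K|$ for $j\notin J$, so $\mathcal N_K\le C\Lambda\,\Pi_J$. By (10) and (11),
$$\mathbb E[W_K\mathcal N_K^D;\mathcal G_K]\le C\Big(U_K+\sum_{k\le K<a}\delta^{a-k}U_k\Big),$$
which tends to zero. ∎

**Lemma 3 (Splitting).** *For each $L$ there is $c_L>0$ with the following property. Fix $k\ge1$ and condition on $\mathcal F_k$. Suppose that a point $x$ satisfies*
$$\sigma(H_k(x))\le L\ell_k,\qquad\sup_{|h|\le2^{-k}}|\nabla\phi_k(x+h)-H_k(x)h|\le2L\ell_k2^{-k}.\tag{13}$$
*Then, with conditional probability at least $c_L$, the function $\phi$ has at least two critical points in $B_{2^{-k}}(x)$. If also $H_k(x)\le6L\ell_kI$, the same holds for local maxima.*

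*Remark.* Applying (B3) to all rational balls shows that almost surely every weak local maximum of $\phi$ is strict. We therefore do not distinguish the two notions.

*Proof.* Rescale by setting
$$\Phi(z)=\ell_k^{-1}4^k\phi_k(x+2^{-k}z),\qquad T(z)=\ell_k^{-1}4^kT_k(x+2^{-k}z).$$
Choose orthonormal coordinates in which $Z=H_k(x)/\ell_k$ is diagonal, with entries $\lambda_i$ and $|\lambda_1|\le L$. The field $T$ is stationary under the conditional law, and its spectral density is at least $c$ on $\{1/2<|\omega|<1\}$. By (1) and (8), there is $R_0$, independent of $k$, with $\mathbb P[\sup_{B_1}|\nabla T|\le R_0]\ge1/2$.

Real Schwartz functions with spectrum in this annulus are dense in $C^1(B_1)$. Indeed, a functional annihilating them defines a compactly supported distribution whose entire Fourier transform vanishes on an open set. Applying (B2) to an approximation of any smooth $\psi$, we obtain
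$$\mathbb P\big[\sup\nolimits_{B_1}|\nabla T-\nabla\psi|\le R_0+1\big]\ge c(\psi)>0,$$
uniformly in $k$ and in the choice of coordinates. On this event, by (13),
$$|\nabla(\Phi+T)(z)-Zz-\nabla\psi(z)|\le2L+R_0+1\qquad(z\in B_1).$$

Let $r=D^{-1/2}$ and take
$$\psi(z)=R\Big(-\cos(2\pi z_1/r)+\tfrac12\sum_{i\ge2}\varsigma_iz_i^2\Big),$$
where $\varsigma_i\in\{\pm1\}$ satisfies $\varsigma_i\lambda_i\ge0$, and $R$ is large in terms of $L$, $R_0$ and $D$. There are finitely many such functions. Consider the two boxes given by $r/4\le\pm z_1\le3r/4$ and $|z_i|\le r$ for $i\ge2$. In each box, $\partial_i(\Phi+T)$ has opposite signs on the two faces normal to the $i$th axis. By (B4), each box contains a critical point.

If all $\lambda_i\le6L$, take instead $\varsigma_i=-1$ for every $i$. The gradient then points strictly inwards on every face, so the maximum over each box is attained in its interior. ∎

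**Theorem 2 (Lower Bound).** *Suppose that Assumption 2 holds and $\Sigma_1=\infty$. For every $f\in C^2(\mathbb R^D)$ and every $n$, almost surely:*

1. *no critical point of $f_n$ is isolated;*
2. *every local maximum of $f_n$ is a limit of other local maxima, and likewise for minima.*

*Consequently, if $f$ is as in Section 2, $N\in\{N_C,N_M,N_m\}$ and $N(f)\ge1$, then $\mathbb P[N(f_n)=\infty]\to1$.*

*Proof.* For an open rational ball $U$, let $\mathcal T_U$ be the event that $\phi$ has at least two critical points in $U$. By Lévy's zero–one law, almost surely $\mathbb P[\mathcal T_U\mid\mathcal F_k]\to\mathbf 1_{\mathcal T_U}$ for all such $U$.

Let $x\in U$ be a critical point. By Lemma 2, it is $L$-flat at infinitely many scales $k$. At these scales (13) holds, because $\nabla\phi_k(x)=-\nabla T_k(x)$. Condition (13) involves only $\mathcal F_k$-measurable fields, and $B_{2^{-k}}(x)\subset U$ for large $k$. Lemma 3 therefore gives $\mathbb P[\mathcal T_U\mid\mathcal F_k]\ge c_L$ infinitely often. Hence $\mathcal T_U$ occurs, which proves part 1.

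Suppose that $x$ is a local maximum. At a flat scale, and for $|h|=2^{-k}$,
$$\phi(x+h)-\phi(x)\ge\tfrac12h^TH_k(x)h-3L\ell_k4^{-k}.$$
The left side is non-positive for large $k$, so $H_k(x)\le6L\ell_kI$. We may then repeat the argument with the event that $U$ contains two local maxima. Minima follow by changing signs.

Finally, $f_n\to f$ in $C^1(S)$ in probability. By invariance of degree, with probability tending to one $f_n$ has a critical point near each critical point of $f$ in $S$. It also has a local maximum or minimum near each such point of $f$. Parts 1 and 2 give the last claim. ∎

### 3.3 The Threshold

**Corollary 1.** *Under Assumption 2, the following are equivalent.*

1. *$\Sigma_1<\infty$.*
2. *For every signal $f$ as in Section 2, the counts $N_C,N_M,N_m,N_S$ of $f_n$ converge in probability to those of $f$.*
3. *$N_C(f_n)\to N_C(f)$ in probability for some such $f$ with $N_C(f)\ge1$.*
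4. *With positive probability, $G$ has an isolated critical point.*

*Proof.* Theorems 1 and 2 give the equivalence of the first three statements. Theorem 2 with $f=0$ shows that the fourth implies the first. Conversely, take a compactly supported smooth signal with a critical point in $S$. By Theorem 1, for large $n$ the field $\sqrt nf+G$ has an isolated critical point with positive probability. Since $\rho\ge c(1+|\omega|)^{-D-4}$, its law is equivalent to that of $G$ by (B2). ∎

**Example 1 (Matérn Noise).** Let $\rho\asymp(1+|\omega|)^{-D-2\nu}$ with $\nu>1$, so that $b_k\asymp2^{(2-\nu)k}$. Theorem 2 applies when $\nu<2$, and Theorem 1 when $\nu\ge2$. At $\nu=2$ we have $V_k\asymp k$ and $\Sigma_n\asymp n^{-1/2}$. For a $C^3$ signal, the counts are then correct with probability $1-O(\sqrt{\log n/n})$.

**Example 2 (The Exponent One Third).** Let
$$\rho(\omega)\asymp(1+|\omega|)^{-D-4}\exp\big(\log^\alpha(2+|\omega|)\big),\qquad0<\alpha<1 .$$
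Assumption 2 holds and $V_k\asymp k^{1-\alpha}b_k^2$, so the terms of $\Sigma_1$ have order $k^{-3(1-\alpha)/2}$. The counts converge when $\alpha<1/3$. When $\alpha\ge1/3$, almost surely no critical point of $f_n$ is isolated.

In Example 2, and at $\nu=2$ in Example 1, the difference quotients of $\nabla G$ at a fixed point are Gaussian with variance tending to infinity. Thus $f_n$ is almost surely not $C^2$ on any open set, and Theorem 5 of [14] does not apply.

## 4 Discussion

For Gaussian sample means satisfying Assumption 2, we have located the point at which critical point convergence breaks down. The results also describe when the separation hypothesis of [14] is realistic. If $\Sigma_1<\infty$, the critical points are separated with probability tending to one, so no such hypothesis is needed. If $\Sigma_1=\infty$, separation fails at every critical point and for every sample size.

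The results have three limitations. First, the convergence in Theorem 1 is in probability, and we do not claim that its rate is optimal. Second, the lower bound uses the rough monotonicity of $b_k$, and we have not decided whether the same series is the exact criterion for all isotropic spectra, including lacunary ones. Third, both proofs rely on stationarity, which makes the determinant a martingale, and on Gaussianity, which makes the bands independent.

## References

[1] P. C. Allaart, How large are the level sets of the Takagi function?, arXiv:1102.1616.

[2] J. M. Anderson and L. D. Pitt, Probabilistic behaviour of functions in the Zygmund spaces $\Lambda^*$ and $\lambda^*$, *Proc. London Math. Soc.* 59 (1989).

[3] D. Armentano, J.-M. Azaïs and J. R. León, On a general Kac–Rice formula for the measure of a level set, arXiv:2304.07424.

[4] J. M. Ball, Convexity conditions and existence theorems in nonlinear elasticity, *Arch. Rational Mech. Anal.* 63 (1977).

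[5] Z. Buczolich, Irregular 1-sets on the graphs of continuous functions, *Acta Math. Hungar.* 121 (2008).

[6] D. Cheng and J. Ginos, Local maxima of discrete Gaussian processes: exact distributions and infill limits, arXiv:2610.27687.

[7] D. Cheng and A. Schwartzman, Multiple testing of local maxima for detection of peaks in random fields, *Ann. Statist.* 45 (2017).

[8] S. Davenport, T. E. Nichols and A. Schwartzman, Confidence regions for the location of peaks of a smooth random field, preprint (2022).

[9] D. Denisov and V. Wachtel, Random walks in cones, *Ann. Probab.* 43 (2015).

[10] A. Dvoretzky and P. Erdős, Some problems on random walk in space, *Proc. Second Berkeley Symposium* (1951).

[11] D. Geman and J. Horowitz, Occupation densities, *Ann. Probab.* 8 (1980).

[12] J. Kim and D. Pollard, Cube root asymptotics, *Ann. Statist.* 18 (1990).

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer (1991).

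[14] T. J. Maullin-Sapey and S. Davenport, Regularity conditions for critical point convergence, arXiv:2507.01854.

## Appendix A: Supporting Lemmas

**Lemma 4.** *Inequality (1) holds, with $C$ depending only on $D$ and $\gamma$.*

*Proof.* Every derivative of order $m\ge1$ of the field $4^kg_k(2^{-k}\,\cdot)$ has variance at most $C_mb_k^2$, provided $m\ge2$ when $k=0$. By Sobolev embedding, its supremum over a unit cube has $L^p$ norm at most $C_{m,p}b_k$. Fix $p>D/\gamma$ and sum the $p$th powers over unit cubes, with weights $(1+|z|)^{-\gamma p}$. The bridge is bounded by Doob's inequality. This gives $\mathbb EY_k\le Cb_k$. Since $Y_k$ is a seminorm of a Gaussian process, (B1) completes the proof. ∎

**Lemma 5.** *Let $M$ be a Hessian martingale and $Z$ a real or complex symmetric matrix. Every minor of $Z+M_v$ is a martingale. If $Z$ is real, then for all $m\ge0$ and $v>0$,*
$$\mathbb E\big[(1+\|M_v\|/\sqrt v)^m;\ \det(Z+M_w)\ne0\text{ for all }w\le v\big]\le C|\det Z|\,v^{-D/2},$$
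*where $C$ depends only on $m$, $D$ and $c_0$.*

*Proof.* The generator of $M$ is an average of second derivatives in the rank-one directions $ee^T$. Minors are affine along such directions, and polynomials in $M$ have all moments. This proves the first claim.

Let $X_w=\det(Z+M_w)$, and let $\tau$ be its first zero. We have
$$d\langle X\rangle_w\ge c_0\|\operatorname{adj}(Z+M_w)\|^2dw\ge c_0|X_w|^{2-2/D}dw .$$
Define the bounded concave function
$$\Psi(z)=\int_0^z\exp\Big(-\frac{D^2}{2c_0}t^{2/D}\Big)dt,$$
and put $z_w=|X_w|(v-w)^{-D/2}$. Before $\tau\wedge v$, the drift of $\Psi(z_w)$ is at most
$$\frac{Dz_w\Psi'(z_w)+c_0z_w^{2-2/D}\Psi''(z_w)}{2(v-w)}=0 .$$
The stopped process is therefore a bounded supermartingale. On $\{\tau>v\}$ it tends to $\Psi(\infty)$ as $w\uparrow v$. Hence
$$\mathbb P[\tau>v]\le\Psi(z_0)/\Psi(\infty)\le C|\det Z|v^{-D/2}.$$

It remains to treat $m>D$, since smaller exponents then follow. Write $M_v$ as the sum of its increments over $[2^{-i-1}v,2^{-i}v]$ for $i\ge0$. The $i$th increment is independent of $\{\tau>2^{-i-1}v\}$. By Minkowski's inequality,
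$$\big\|M_v\mathbf 1\{\tau>v\}\big\|_{L^m}\le C\sum_{i\ge0}(2^{-i}v)^{1/2}\big(|\det Z|(2^{-i}v)^{-D/2}\big)^{1/m}.$$
This geometric series converges because $m>D$, and gives the claim. ∎

**Lemma 6.** *Let $M$ be a Hessian martingale, $A$ an invertible symmetric matrix, $0\le\eta\le\sigma(A)/2$ and $d(Z)=\sigma(Z)-\eta$. Let $\tau$ be the first time at which $d(A+M_v)=0$. For all $v\ge0$ and $s\ge0$,*
$$\mathbb E\big[(\|A+M_v\|+s)^{D-1};\ \tau>v,\ d(A+M_v)\le s\big]\le\frac{Cs^2}{(1+v)^{3/2}}\Big(1+\frac s{\sqrt{1+v}}\Big)^{D-1},$$
*where $C$ depends only on $A$, $D$ and $c_0$.*

*Proof.* The case $v=0$ is immediate, so let $v>0$. Put $N=D(D+1)/2$ and $\langle Z\rangle=1+\|Z\|/\sqrt v$. Let $p_v(Z)$ be the density of $A+M_v$ on $\{\tau>v\}$.

Split $[0,v]$ into thirds, with intermediate positions $Z_1$ and $Z_2$, and drop the survival condition on the middle third. For any $m$, the transition density there is at most
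$$C_mv^{-N/2}\langle Z_2-Z_1\rangle^{-m}\le C_mv^{-N/2}\langle Z-A\rangle^{-m}\langle Z_1-A\rangle^m\langle Z-Z_2\rangle^m .$$
By Lemma 5, the integral over $Z_1$ contributes at most $C\min(1,v^{-D/2})$.

By translation invariance of Lebesgue measure, the integral over $Z_2$ is an expectation for the time-reversed martingale started at $Z$. A surviving path never has $\eta$ or $-\eta$ as an eigenvalue. By Lemma 5, this integral contributes at most
$$Cv^{-D/2}\min_\pm|\det(Z\pm\eta I)|\le Cv^{-D/2}d(Z)\|Z\|^{D-1}.$$
Therefore, on $\{d>0\}$,
$$p_v(Z)\le C_m\min(1,v^{-D/2})\,v^{-(N+D)/2}\,d(Z)\,\|Z\|^{D-1}\langle Z-A\rangle^{-m}.\tag{14}$$

Every line $\{Z+tI:t\in\mathbb R\}$ meets $\{0<d\le s\}$ in a set of parameters of length at most $2Ds$. Hence
$$\int_{0<d(Z)\le s}v^{-N/2}\langle Z-A\rangle^{-N}dZ\le Cs/\sqrt v .$$
We also have $\|Z\|\le C\sqrt{1+v}\,\langle Z-A\rangle$. For $v\ge1$, these two bounds and (14), with $m$ large, give the lemma.

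Now let $v<1$. If $s\ge\sigma(A)/4$, the claim follows by ignoring the event. If $s<\sigma(A)/4$, then $d(Z)\le s$ forces $\|Z-A\|\ge\sigma(A)/4$, so that $\langle Z-A\rangle^{-1}\le C\sqrt v$. Increasing $m$ in (14) absorbs all negative powers of $v$, and the expectation is at most $Cs^2$. ∎

## Appendix B: Standard Results

**(B1) Gaussian moments** [13, Corollary 3.2]. If $Y$ is an almost surely finite seminorm of a centred Gaussian process, given by a countable supremum of linear functionals, then $\|Y\|_{L^p}\le C\sqrt p\,\mathbb EY<\infty$ for all $p\ge1$, with $C$ absolute.

**(B2) The Cameron–Martin theorem.** Let $T$ be a centred stationary Gaussian field with spectral density $\rho_T$. Let $\psi(z)=\int e^{\mathrm i\omega\cdot z}\hat\psi(\omega)d\omega$ be a real Schwartz function with $\mathcal I=\int|\hat\psi|^2/\rho_T<\infty$. Then the laws of $T$ and $T+\psi$ are equivalent. Moreover, $\mathbb P[T-\psi\in E]\ge e^{-\mathcal I/2}\,\mathbb P[T\in E]$ for every measurable set $E$ with $E=-E$.

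**(B3) Uniqueness of maxima** [12, Lemma 2.6]. Let $X$ be a continuous Gaussian process on a compact metric space, not necessarily centred, with $\operatorname{Var}(X(s)-X(t))>0$ for $s\ne t$. Then almost surely $X$ attains its maximum at only one point.

**(B4) The Poincaré–Miranda theorem.** Let $F$ be a continuous map from a box in $\mathbb R^D$ to $\mathbb R^D$. Suppose that, for each $i$, the component $F_i$ is positive on one of the two faces normal to the $i$th axis and negative on the other. Then $F$ has a zero in the box.
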